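# On the Exact Curse of Variance in Least Squares Reinforcement Learning for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples least squares policy evaluation needs in order to be stable on a nonlinear system, as the degree $M$ of its polynomial approximation grows. Let the samples be drawn from a small ball about a stable equilibrium with Jacobian $A$, and let $\Gamma=\max_{n\ge1}\|A^n\|_2$. With infinite data, the recursion converges at every sufficiently high order. With finite data and $\Gamma>1$, there is a sharp threshold at $\Gamma^{2M}$ samples. Above it, the error is exponentially small in $M$, uniformly in the horizon. Below it, for most exploration radii, the recursion diverges on *every* nonlinear analytic system with invertible $A$, although its Gram matrix is almost perfectly conditioned. We also find the exact exponent of the divergence. Finally, shaping the exploration by a Lyapunov or Riccati matrix removes the curse: $M^{d+2}$ sampled states then suffice in dimension $d$, even for undiscounted stochastic optimal control.

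## I. INTRODUCTION

A basic step in Reinforcement Learning (RL) and approximate Dynamic Programming (DP) is to represent the cost-to-go in a finite basis and sweep backward in time, fitting each Bellman update by least squares at sampled states. For a nonlinear system, the update leaves the span of the basis, so higher accuracy requires a higher order of approximation. The question is how much data a given order requires if the sweep is to remain accurate over long horizons.

Goyal, Chakravorty, Wang and Mohamed [1] raised this question and named the difficulty the "Curse of Variance". They traced it to the empirical Gram matrix and gave a sufficient sample size for one regression step. They argued that local exploration is the remedy, and that the stochastic problem is intractable because it has no triangular perturbation structure. Their bounds do not give a necessary sample size or decide the stability of the recursion.

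Fitted value iteration has long been known to diverge in examples [2], [3]. General guarantees assume coverage and a small inherent Bellman error [4], while exponential lower bounds use specially constructed instances [5]. The closest result is that of Perdomo et al. [6]: under realizability, and with enough data, fitted Q-iteration succeeds if its infinite-data matrix is stable, and fails if that matrix is unstable. For linear systems with quadratic costs, polynomial sample bounds are known [7]. The same matrix appears in extended dynamic mode decomposition (EDMD), where convergence is known when the sample size tends to infinity first [8], and where analyticity gives quantitative bounds for related schemes [9], [10]. To our knowledge, no matching bounds in the order of approximation were known for a general class of nonlinear systems.

Our contributions are the following.

1. We give an exact formula for the exponential growth rate of the sampled recursion. It involves only the sample size and the transient growth [11] of the linearization, although the instability is absent in linear systems.
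2. The threshold between divergence and convergence is $\Gamma^{2M}$ samples. The divergence is due to variance alone, and it is not caused by the Gram matrix.
3. The threshold exponent depends on the shape of the exploration region, and shrinking the region does not remove it. A suitable shape always reduces the requirement to $M^{d+2}$.
4. Convergence extends to stochastic optimal control, without discounting, realizability, Bellman completeness or coverage.

**Outline of Paper.** Section II formulates the problem. Section III states the results on policy evaluation, and Section IV develops the structure behind them. Section V treats stochastic control, and Section VI gives an example. The longer proofs are in the Appendix.

## II. PROBLEM FORMULATION

***System Model:*** The state $x_t\in\mathbb R^d$ obeys $x_{t+1}=h(x_t,u_t)+w_t$, with i.i.d. noise $w_t$. The dimension $d$ is fixed. All dynamics and costs are real analytic near the origin.

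***Stochastic optimal control problem:*** Given a terminal cost $J_T$, the optimal cost satisfies $J_t=\mathcal TJ_{t+1}$, where
$$\mathcal TJ(x)=\min_u\big[c(x,u)+\mathbb E\,J(h(x,u)+w)\big].\tag{1}$$

***Policy evaluation:*** For a fixed policy with closed loop $f$ and discount factor $\gamma\in(0,1]$, the operator is instead
$$\mathcal TJ(x)=c(x)+\gamma\,\mathbb E\,J(f(x)+w).\tag{2}$$
We take $w=0$ until Section V, and write $\operatorname{spr}$ for the spectral radius.

**Assumption 1.** We have $f(0)=0$, and $A=Df(0)$ satisfies $\operatorname{spr}A<1$.

Put $a_n=\|A^n\|_2$ and $\Gamma=\max_{n\ge1}a_n$.

## III. CONVERGENCE OF POLICY EVALUATION

*a) Computing Model:* Draw $R$ states independently and uniformly from the ball $|x|\le\sigma$, and use them throughout the sweep. Ellipsoids are covered by a linear change of coordinates, which changes the $a_n$. Let $\mathcal P_M$ be the space of polynomials of total degree at most $M$, with dimension $N=\binom{M+d}{d}$. We always assume $R\ge M^{d+2}$. An event holds *with high probability* if its probability tends to one as $M\to\infty$, uniformly in $R$.

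*b) RL as Least Squares:* Let $\hat Pg\in\mathcal P_M$ be the least squares fit to $g$ at the sampled states. The algorithm is
$$\hat J_T=J_T,\qquad \hat J_t=\hat P\,\mathcal T\hat J_{t+1}.\tag{3}$$
For policy evaluation, this recursion is affine with linear part $\gamma\hat B$, where $\hat Bp=\hat P(p\circ f)$ on $\mathcal P_M$. Define
$$\nu=\frac{\log R}{2M},\qquad \lambda=\max\Big\{0,\ \sup_{n\ge1}\frac{\log a_n-\nu}{n}\Big\}.\tag{4}$$

**Theorem 1 (Exact growth exponent).** *Let Assumption 1 hold, let $A$ be invertible, and suppose $f$ is not linear. For all $\eta,\delta\in(0,1)$ there is $\sigma_0>0$ with the following property. Fix any $\bar\sigma\in(0,\sigma_0]$, and draw the radius $\sigma$ uniformly from $(0,\bar\sigma)$. Then, for all sufficiently large $M$ and all $R\ge M^{d+2}$,*
$$\operatorname{Prob}\Big(\Big|\frac1M\log\operatorname{spr}\hat B-\lambda\Big|\le\eta\Big)\ge1-\delta .$$

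*Proof:* See Appendix E.

The random radius serves only to exclude a small set of radii at which the lower bound might suffer a cancellation. The upper bound holds for every small radius, as does the next result.

**Theorem 2 (Convergence).** *Let Assumption 1 hold and let $\eta>0$. There are a neighborhood $\mathcal X$ of the origin and constants $\sigma_0>0$, $\theta<1$ such that the following holds for each $\sigma\in(0,\sigma_0]$. If*
$$R\ge\max\{M^{d+2},(\Gamma+\eta)^{2M}\},\tag{5}$$
*then with high probability, simultaneously for all horizons $T$ and all $t\le T$,*
$$\sup_{\mathcal X}|\nabla\hat J_t-\nabla J_t|\le\theta^M.\tag{6}$$

*Proof:* See Appendix F.

The set $\mathcal X$ does not shrink with $\sigma$, so (6) also holds at states that were never explored. We compare gradients because additive constants do not affect a policy.

### A. Sample Complexity

**Corollary 1 (Divergence).** *In the setting of Theorem 1, let $1<\Gamma'<\Gamma$, and take $\bar\sigma$ sufficiently small. If $M$ is large and $M^{d+2}\le R\le\Gamma'^{\,2M}$, the following holds with probability at least $1-\delta$. For every terminal cost outside a proper affine subspace of $\mathcal P_M$, the function $\hat J_t-\hat J_t(0)$ grows exponentially in $T-t$. This is true for any fixed $\gamma>0$.*

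*Proof:* Here $\lambda$ is bounded away from zero. By Theorem 1, $\hat B$ has an eigenvalue $z$ with $\gamma|z|>1$. Let $\ell$ be a left eigenvector. Each backward step multiplies $\ell(\hat J_t)-\ell(\hat Pc)/(1-\gamma z)$ by $\gamma z$. Moreover, $\ell$ vanishes on constants, because $\hat B1=1$. ∎

Thus $\Gamma^{2M}$ is the threshold on the exponential scale. If instead the exploration region is $x^\top Wx\le\sigma^2$, with $W\succ0$ and $A^\top WA\prec W$, then $\Gamma<1$ in the corresponding coordinates. In that case $R=M^{d+2}$ suffices.

**Discussion.** If $f$ is linear, then $\hat Bp=p\circ A$ exactly and $\operatorname{spr}\hat B=1$. If $d=1$, then $\Gamma<1$. The phenomenon is therefore invisible in both linear and scalar test problems. Noise added to the regression targets, as in [1], leaves $\hat B$ unchanged and cannot remove the instability. Since $\hat B$ is also the EDMD matrix of $f$, Theorem 1 gives the growth exponent of the spurious unstable eigenvalues of that method.

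## IV. A PERTURBATION STRUCTURE FOR THE SAMPLED RECURSION

Rescale the state by $\sigma$. The samples $x_1,\dots,x_R$ now have the uniform law $\mu$ on the unit ball $K$, independently of $\sigma$. The dynamics become $f_\sigma(x)=f(\sigma x)/\sigma$. This is holomorphic in $(\sigma,x)$ and tends to $Ax$ on bounded subsets of $\mathbb C^d$ as $\sigma\to0$.

Let $P$ be the $L^2(\mu)$ projection onto $\mathcal P_M$, with reproducing kernel $k(x,y)=k_y(x)$. Define
$$Ug=g\circ f_\sigma,\qquad B=PU|_{\mathcal P_M},\qquad Zg=\frac1R\sum_i g(x_i)k_{x_i},\qquad G=Z|_{\mathcal P_M}.$$
Then $G$ is the empirical Gram matrix in an orthonormal basis, and $\hat P=G^{-1}Z$.

We write $\|\cdot\|_K$ for the supremum norm on $K$, and $X\lesssim Y$ for $X\le CM^CY$ with $C$ independent of $M$, $R$ and the samples. For $z\in\mathbb C^d$, put
$$\|z\|=\max_\xi|\xi\cdot z|,\qquad \Phi(z)=\max_{\xi,\pm}\Big|\xi\cdot z\pm\sqrt{(\xi\cdot z)^2-1}\Big|,$$
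where $\xi$ ranges over real unit vectors. Then $\|A^nz\|\le a_n\|z\|$ and $\big|\Phi(z)-2\|z\|\big|\le1$. Also, $\Phi=1$ on $K$, and the sublevel sets of $\Phi$ are convex. We use three known facts.

**(F1)** On $K$, we have $k(x,x)\le CM^{d+1}$ [12], and $|\nabla p|\le M^2\|p\|_K$ for $p\in\mathcal P_M$ [13].

**(F2)** For $0<t<1$, $\operatorname{Prob}(\|G-I\|>t)\le2N\exp(-ct^2R/\max_Kk(x,x))$ [14]. Hence, with high probability, $\|G-I\|\le(M^{d+3/2}/R)^{1/2}\le M^{-1/4}$.

**(F3)** For $p\in\mathcal P_m$, we have $|p(z)|\le\Phi(z)^m\|p\|_K$. If $1<r'<r$, and $g$ is holomorphic with $|g|\le1$ on $\{\Phi<r\}$, then there are $q_m\in\mathcal P_m$ with $\|g-q_m\|_K\le C_{r,r'}(r')^{-m}$. This is the Bernstein–Walsh–Siciak theorem [15] with Lundin's formula [16]. The constant is independent of $g$ by the uniform boundedness principle.

If $g\perp\mathcal P_M$, independence of the samples gives
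$$\mathbb E\|Zg\|_2^2=\frac1R\int|g|^2k(x,x)\,d\mu\lesssim\frac{\|g\|_2^2}{R}.\tag{7}$$

Call a probability measure $\pi$ on $K$ *admissible* if $\int|p|^2d\pi$ and $\int|p|^2d\mu$ agree within a factor of two on $\mathcal P_M$. Let $\Pi$ be its orthogonal projection onto $\mathcal P_M$, and $k^\pi$ its kernel. By (F1) and (F3), $\|\Pi g\|_K\lesssim\|g\|_K$ and $|k^\pi(x,y)|\lesssim\Phi(x)^M\Phi(y)^M$.

**Lemma 1.** *Fix $L\ge3$, and let $g$ be holomorphic with $|g|\le1$ on $\{\|z\|<L\}$.*

*(a) If $\pi$ is admissible and $\Phi(z)\le2$, then $|(I-\Pi)g(z)|\lesssim\big(\Phi(z)/(2L-2)\big)^M$.*

*(b) With high probability, for all such $g$ and all $z$, $|(\hat P-P)g(z)|\lesssim R^{-1/2}\big(\Phi(z)/(2L-2)\big)^M$.*

*Proof:* See Appendix A.

Thus the sampling error is governed by the shape of $K$. The exact projection, in contrast, acts like Taylor truncation on large balls of *any* shape.

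**Lemma 2 (Locality of the exact projection).** *For every norm $\|\cdot\|_\circ$ on $\mathbb C^d$ there is a constant $b$, independent of $M$, with the following property. If $r>0$, $r'>r+b$, and $g$ is holomorphic with $|g|\le1$ on $\{\|z\|_\circ<r'\}$, then*
$$|(I-P)g(z)|\le3\sum_{n>M}\Big(\frac{r+b}{r'}\Big)^n\qquad\text{for }\|z\|_\circ\le r.$$

*Proof:* See Appendix B.

Now follow an error through the sweep. After $n$ steps, the part that leaves $\mathcal P_M$ is described by
$$S_n=(I-\Pi)UB^{n-1},\qquad S_n(x,y)=(S_nk^\pi_y)(x).$$
Exact projection discards this part. Sampling returns a fraction of order $R^{-1/2}$ to $\mathcal P_M$, which closes a feedback loop of length $n$. The next result shows that $S_n$ has size $a_n^M$. The loop gain is then $a_n^M/\sqrt R$, in agreement with (4).

**Proposition 1 (Size of the residual).** *Let $f$ be as in Theorem 1. Fix $n\ge1$ and $\varepsilon,\delta\in(0,1)$. Define $\omega$ by $1+6\omega\sqrt d=e^{\varepsilon/4}$, and let $Q=[-\omega,\omega]^d$ and $Q^*=\{z:\max_i|z_i|<3\omega\}$. There is $\sigma_0>0$ such that the following hold for large $M$, uniformly over admissible $\pi$.*

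*(a) For $\sigma\le\sigma_0$ and $x,y\in K\cup Q^*$, we have $|k^\pi(x,y)|\le e^{\varepsilon M}$ and $|S_n(x,y)|\le e^{\varepsilon M}a_n^M$.*

*(b) If $\sigma$ is uniform on $(0,\bar\sigma)$ for a fixed $\bar\sigma\le\sigma_0$, then with probability at least $1-\delta$,*
$$\max_{Q\times Q}|S_n(x,y)+S_n(y,x)|\ge e^{-\varepsilon M}a_n^M.$$

*Proof:* See Appendix D.

A matrix of large norm need not have a large eigenvalue. Part (b) shows that the loop both picks up and returns errors near the origin. This allows us to bound the traces of powers of $\hat B$ from below.

## V. THE STOCHASTIC CASE

The convergence proof uses no triangular structure, so it survives both noise and minimization over controls.

**Assumption 2.** We have $h(0,0)=0$, and the linearization of $h$ is stabilizable. At the origin, $c$ and its gradient vanish and its Hessian is positive definite.

Let $V(x)=x^\top Wx$, $u=\Lambda x$ and $A$ be the optimal cost, feedback and closed loop matrix of the associated linear quadratic regulator. Define $\Gamma$ from this $A$, and take $J_T=V+O(|x|^3)$. A fitted polynomial need not be bounded below, so we restrict (1) to a trust region $|u-\Lambda x|\le u_0$, in both the exact and the fitted recursions.

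**Theorem 3.** *Given $\eta>0$, there is $w_0>0$ such that Theorem 2 holds for every noise law supported in $|w|\le w_0$. Under Assumption 2, with suitable $u_0,w_0>0$, it also holds for the optimal control recursion (1). In that case the trust region constraint is inactive, and the fitted feedback is within $C\theta^M$ of the optimal feedback on $\mathcal X$. The constants $u_0,w_0$ do not depend on $\sigma$ or $M$.*

*Proof:* See Appendix F.

Here the expectation in each regression target is evaluated exactly. Since $A^\top WA\prec W$, exploring the Riccati ellipsoid $V(x)\le\sigma^2$ gives $\Gamma<1$. At a fixed noise level, the optimal feedback is then obtained to accuracy $\varepsilon$ from $O(\log^{d+2}(1/\varepsilon))$ sampled states, for all horizons at once.

## VI. AN EXAMPLE

Let $f(x)=(0.9x_1+x_2,\ 0.9x_2+x_1^2)$. For exploration in a disc, $a_1\approx1.53$ and $\Gamma=a_9\approx3.91$. Asymptotically, each additional degree multiplies the required data by $\Gamma^2\approx15.3$. The base is the same if $x_1^2$ is replaced by any nonzero analytic term of order two or higher, however small.

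For exploration in the ellipse $x_1^2+100x_2^2\le\sigma^2$, we have $\Gamma\approx0.95$. Then $M^4$ samples suffice.

## VII. CONCLUSIONS AND IMPLICATIONS

Near a stable equilibrium, the curse of variance in the least squares recursion has an exact base: the squared peak transient gain of the closed loop, measured in the geometry of the exploration. Any nonlinearity activates it, and a quadratic Lyapunov function shows how to remove it.

The results are asymptotic in $M$ at fixed dimension, and the lower bound concerns recursion (3) rather than all estimators. We leave open whether the exceptional radii allowed by Theorem 1 actually occur, and what replaces $\Gamma$ under global exploration.

## APPENDIX: DETAILED PROOFS

### A. Proof of Lemma 1

We have $\{\Phi<2L-1\}\subset\{\|z\|<L\}$. By (F3), there are $q_m\in\mathcal P_m$ with $\|g-q_m\|_K\le C(2L-2)^{-m}$. By (F3) and the identity theorem,
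$$g-q_M=\sum_{m\ge M}(q_{m+1}-q_m)\qquad\text{on }\{\Phi<2L-2\},$$
and the $m$th term is at most $C\Phi^{m+1}(2L-2)^{-m}$. Also $|\Pi(g-q_M)|\lesssim\Phi^M(2L-2)^{-M}$. Since $(I-\Pi)g=(I-\Pi)(g-q_M)$, part (a) follows.

For (b), let $Z_m$ be the $L^2$ operator norm of $Z(I-P)$ on $\mathcal P_{m+1}$. Summing (7) over an orthonormal basis gives $\mathbb EZ_m\lesssim m^{d/2}R^{-1/2}$, uniformly in $m\ge M$. By Markov's inequality, with high probability,
$$\sup_g\|Z(I-P)g\|_2\le C\sum_{m\ge M}Z_m(2L-2)^{-m}\lesssim R^{-1/2}(2L-2)^{-M}.$$
Now apply (F1)–(F3) to $(\hat P-P)g=G^{-1}Z(I-P)g$. ∎

### B. Proof of Lemma 2

We reduce to one variable using ridge polynomials, as in [17]. Let $n>M$, and let $t=\xi\cdot x$ for a unit vector $\xi$. The slices of $K$ at fixed $t$ are balls of radius $\sqrt{1-t^2}$, whose odd moments vanish. Conditional expectation given $t$ therefore preserves $\mathcal P_M$. Hence $P(t^n)=q(t)$, the one-variable orthogonal projection of $t^n$ for the law of $t$.

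By orthogonality, $t^n-q$ changes sign at least $M+1$ times in $(-1,1)$. So $q$ interpolates $t^n$ at $M+1$ points of that interval. In Newton's interpolation formula, the $j$th divided difference is at most $\binom nj$ in modulus. The coefficients of $q$ are thus dominated by those of $\sum_j\binom nj(t+1)^j=(t+2)^n$.

Only the powers $t^{n-2j}$ occur in $q$, and $\Delta^jt^n=\frac{n!}{(n-2j)!}t^{n-2j}$. Consequently, for $H=t^n$,
$$PH=\sum_jc_j\Delta^jH,\qquad |c_j|\le\frac{4^j}{(2j)!},$$
with $c_j$ independent of $\xi$. Powers of linear forms span the homogeneous polynomials of degree $n$, so the formula holds for every such $H$.

Let $D$ be the closed polydisc of radius $4\sqrt d$. Cauchy's estimate gives $|\Delta^jH(z)|\le(2j)!\,16^{-j}\sup_{z+D}|H|$. Therefore $|PH(z)|\le2\sup_{z+D}|H|$.

Take $b=\max_D\|\cdot\|_\circ$. The homogeneous parts of $g$ satisfy $|g_n(z)|\le(\|z\|_\circ/r')^n$, and their sum converges uniformly on $D\supset K$. Summing $|g_n|+|Pg_n|$ over $n>M$ proves the lemma. ∎

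### C. Two Anti-Concentration Lemmas

The first lemma is a standard estimate of Cartan–Remez type; compare [18].

**Lemma 3.** *Let $F\not\equiv0$ be holomorphic with $|F|\le F_0$ on $\{z\in\mathbb C^m:\max_i|z_i|<3r\}$, and let $I=[-r,r]^m$. The average of $\log(F_0/|F|)$ over $I$ is at most $C_m\log(F_0/\max_I|F|)$.*

*Proof:* For $m=1$, scale to the unit disc. Write $F/F_0$ as a Blaschke product times a zero-free function bounded by one. Harnack's inequality handles the zero-free factor. For a Blaschke factor with zero $\zeta$, minus the logarithm of its modulus is at least $c(1-|\zeta|)$ throughout $[-\frac13,\frac13]$, and has average at most $C(1-|\zeta|)$ there.

The average of $\log(F_0/|F|)$ is therefore at most a constant times its value at any point of $I$. For general $m$, apply this one coordinate at a time. ∎

The second lemma uses the decoupling argument of [19].

**Lemma 4.** *Let $H(x,y)$ be real and symmetric, with $|H|\le1$ and $\int H(x,y)\,d\mu(x)=0$. Let $b$ be its norm as an integral operator on $L^2(\mu)$. If $Rb^6\to\infty$ and $t/b\to0$, then, uniformly over measurable real functions $\varphi$,*
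$$\operatorname{Prob}\Big(\Big|\sum_i\varphi(x_i)+\sum_{i\ne j}H(x_i,x_j)\Big|\le tR\Big)\to0.$$

*Proof:* Split the sample into halves $X$ and $Y$, and let $Y'$ be an independent copy of $Y$. By Cauchy–Schwarz, the squared probability is at most the probability that the event holds for both $(X,Y)$ and $(X,Y')$. In that case, subtraction places $\sum_{x\in X}\psi(x)$ in an interval of length $2tR$ determined by $Y,Y'$, where
$$\psi(x)=\sum_j\big[H(x,y_j)-H(x,y_j')\big].$$

Let $e$ be a unit eigenfunction of $H$ with eigenvalue $\pm b$. It has mean zero and $|e|\le1/b$, and $\langle\psi,e\rangle=\pm b\sum_j[e(y_j)-e(y'_j)]$. Fix $\alpha>0$. By the Berry–Esseen theorem, $\|\psi\|_2\ge\alpha b\sqrt R$ except with probability $C\alpha+o(1)$. Also $\mathbb E\|\psi\|_3^3\le CR^{3/2}$, so $\|\psi\|_3^3\le R^{3/2}/\alpha$ except with probability $C\alpha$.

Given such $Y,Y'$, Berry–Esseen in $X$ bounds the probability of the interval by
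$$\frac{Ct}{\alpha b}+\frac{C}{\alpha^4b^3\sqrt R}=o(1).$$
Finally, let $\alpha\to0$. ∎

### D. Proof of Proposition 1

*Upper bound.* We claim that for each $\alpha>0$ there is $\sigma_1(\alpha)>0$ such that, uniformly over **complex** $|\sigma|\le\sigma_1(\alpha)$,
$$|S_n(x,y)|\lesssim\big(e^\alpha a_n\Phi(x)\Phi(y)\big)^M\qquad\text{if }\Phi(x)\le2.\tag{8}$$

Let $\Omega_j(r)=\{\|A^{-j}z\|<r\}$ for $0\le j\le n$. Take a constant $b$ valid in Lemma 2 for all these norms, and put $L_j=L+j(b+2)$. For fixed $L\ge3$ and small $|\sigma|$, the map $f_\sigma$ sends $\Omega_j(L_j)$ into $\Omega_{j+1}(L_j+1)$.

By Lemma 2, $UP$ therefore maps bounded holomorphic functions on $\Omega_{j+1}(L_{j+1})$ to those on $\Omega_j(L_j)$, with norm bounded independently of $M$. For $p\in\mathcal P_M$ we have $UB^{n-1}p=(UP)^np$, so (F3) gives
$$\sup_{\|z\|<L}|UB^{n-1}p|\le C\sup_{\Omega_n(L_n)}|p|\le C(2a_nL_n+1)^M\|p\|_K.$$
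Choose $L$ so that $(2a_nL_n+1)/(2L-2)\le e^\alpha a_n$. Lemma 1(a), with $p=k_y^\pi$, proves (8). Since $\Phi\le e^{\varepsilon/4}$ on $K\cup Q^*$, taking $\alpha=\varepsilon/4$ proves (a).

*The first nonzero term in $\sigma$.* Let $f_m\ne0$ be the lowest nonlinear homogeneous part of $f$, so that
$$f_\sigma(x)=Ax+\sigma^{m-1}f_m(x)+O(\sigma^m),\qquad m\ge2.$$
Composition with $A$ preserves $\mathcal P_M$. Hence
$$S_nk_y^\pi=\sigma^{m-1}(I-\Pi)\big[Dk_y^\pi(A^n\,\cdot)\,A^{n-1}f_m(\cdot)\big]+O(\sigma^m).\tag{9}$$
It follows that $\Sigma(x,y;\sigma)=\sigma^{1-m}[S_n(x,y)+S_n(y,x)]$ is holomorphic in $\sigma$. By (8) and the maximum principle, for large $M$,
$$|\Sigma(x,y;\sigma)|\le e^{2\alpha M}a_n^M\qquad(x,y\in K,\ |\sigma|\le\sigma_1(\alpha)).\tag{10}$$

*A large coefficient.* Since $f_m$ is nonzero on a dense subset of the sphere, we can choose a unit vector $v$ with $f_m(v)\ne0$ and $|A^nv|\ge e^{-\alpha}a_n$. Put $z_0=A^nv/|A^nv|$ and $w=A^{n-1}f_m(v)\ne0$. Choose a unit vector $\xi$ with $\xi\cdot z_0\ge e^{-\alpha}$ and $\xi\cdot w\ne0$.

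Let $\phi_j^*$ be the homogeneous parts of degree $M$ of a real $\pi$-orthonormal basis of $\mathcal P_M$. Define the homogeneous polynomial
$$q(u)=\sum_j\partial_w\phi_j^*(z_0)\,\phi_j^*(u).$$
The Chebyshev polynomial $T_M(\xi\cdot x)$ has $L^2(\pi)$ norm at most one and leading part $2^{M-1}(\xi\cdot x)^M$. Expanding it in the basis and using Cauchy–Schwarz gives
$$\partial_wq(z_0)=\sum_j\big(\partial_w\phi_j^*(z_0)\big)^2\ge\big[2^{M-1}M(\xi\cdot z_0)^{M-1}\,\xi\cdot w\big]^2.$$
By (F1), some unit vector $u$ satisfies $|q(u)|\ge c\,4^Me^{-2\alpha M}$.

Consider the polynomial $r(s,t)=\Sigma(sv,tu;0)$. By (9), its degree in $s$ is at most $M+m-1$. Neither the projection $\Pi$ nor the term $S_n(tu,sv)$ contributes to that power. The coefficient of $s^{M+m-1}$ has degree $M$ in $t$, with leading coefficient $|A^nv|^{M-1}q(u)$.

*A large value near the origin.* The arcsine average of $\log|s-\zeta|$ over $[-1,1]$ is at least $-\log2$ for every $\zeta\in\mathbb C$. Factor $r$ in $s$, and then factor its leading coefficient in $t$. This shows that the product arcsine average of $\log|r|$ is at least $M(\log a_n-4\alpha)$ for large $M$.

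By (10), the function $M(\log a_n+2\alpha)-\log|r|$ is nonnegative on $[-1,1]^2$, and its average is at most $6\alpha M$. It is therefore at most $C\alpha M/\omega^2$ somewhere in $[-\omega,\omega]^2$. Since $\alpha$ was arbitrary, there are $x,y\in Q$ with
$$|\Sigma(x,y;0)|\ge e^{-o(M)}a_n^M,$$
uniformly in $\pi$.

*Passing to positive radii.* Fix this pair, fix a new $\alpha>0$, and require $3\sigma_0\le\sigma_1(\alpha)$. Apply Lemma 3 in the variable $\sigma$, on the disc of radius $3\bar\sigma$, using (10). By Markov's inequality,
$$|\Sigma(x,y;\sigma)|\ge e^{-C\alpha M/\delta}a_n^M$$
with probability at least $1-\delta/2$, where $C$ is absolute. Also $\sigma\ge\delta\bar\sigma/2$ with probability $1-\delta/2$. Taking $\alpha=\varepsilon\delta/(2C)$ proves (b). ∎

### E. Proof of Theorem 1

Put $\kappa_j=\log a_j-\nu$ and $E=\hat B-B$. With $\pi=\mu$, define
$$X_j=EB^{j-1}=G^{-1}ZS_j.$$
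The parameter $\varepsilon>0$ is chosen below, and $\sigma_0$ is chosen after it. For any fixed finite set of indices $j$, Proposition 1(a), (7) and (F2) give, with high probability,
$$\|X_j\|+\|ZS_j\|\lesssim e^{(\kappa_j+\varepsilon)M}.\tag{11}$$

**Upper bound.** Take a large ball in a norm for which $A$ is a strict contraction. By Lemma 2, $UP$ acts on the bounded holomorphic functions on this ball, with norm bounded uniformly in $M$ and small $\sigma$. Together with (F3), this yields a constant $C_0>1$, independent of $\varepsilon$, such that $\operatorname{spr}B\le C_0$ and $\|X_j\|\lesssim C_0^{M+j}$ uniformly in $j$.

Suppose $\hat Bp=zp$, with $p\ne0$ and $|z|\ge e^{(\lambda+\eta)M}$. Then $p=(z-B)^{-1}Ep$. Hence $q=Ep$ is nonzero and satisfies
$$q=\sum_{j\ge1}z^{-j}X_jq.$$
Fix $j_1>2\eta^{-1}\log C_0$, and take $\varepsilon<\eta$. The operators with $j>j_1$ have total norm $o(1)$. Those with $j\le j_1$ have norm $\lesssim e^{(\varepsilon-\eta)M}$, by (11) and $\kappa_j\le\lambda j$. This is a contradiction for large $M$.

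For the lower bound, we may assume $\lambda\ge\eta$, because $\hat B1=1$. We distinguish two cases, using a constant $\tau=\tau(d,\eta,\delta)>0$ fixed at the end of the first.

**Lower bound when $\nu\le\tau$.** Take $\varepsilon\le\tau$. With high probability, at least two samples lie in $Q$. Call the first two $x,y$, and condition on their indices and on the other $m=R-2$ samples. Then $x,y$ are independent and uniform on $Q$.

Let $\pi$ be the empirical measure of the other samples. By (F1) and (F2), its Gram matrix is $I+o(1)$ with high probability, so it is admissible. Put $S=(I-\Pi)U$. Condition also on a radius for which Proposition 1(b) holds with $n=1$ and failure probability $\delta/4$.

*Step 1: $k^\pi$ has a zero in $Q\times Q$.* By rotation invariance, $k(0,y)$ is a polynomial in $t=|y|^2$, of degree at most $l=\lfloor M/2\rfloor$. The reproducing property makes it orthogonal to all lower degrees for the weight $t^{d/2}$ on $[0,1]$. It is therefore a multiple of the Jacobi polynomial $P_l^{(d/2,0)}(1-2t)$.

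By the Mehler–Heine formula [20, Thm. 8.1.1], at $|y|=s/(2l)$ the ratio $k(0,y)/k(0,0)$ tends to a positive multiple of the Bessel function $J_{d/2}(s)$. Fix an $s$ at which this is negative.

Rescaling the ball of radius $\frac12$ about $y$ gives $k(y,y)\le2^dk(0,0)$. Hence $k^\pi(0,y)-k(0,y)=o(k(0,0))$. It follows that $k^\pi(0,y)<0<k^\pi(0,0)$ for large $M$, which proves the claim.

*Step 2: the trace as a function of $x,y$.* Write $q_{xy}=k^\pi(x,y)/m$, $S_{xy}=S(x,y)$ and $t_0=m\operatorname{tr}(\Pi U)$. Let
$$\mathsf D=\begin{pmatrix}1+q_{xx}&q_{xy}\\q_{xy}&1+q_{yy}\end{pmatrix}.$$
The normal equations give the rank-two update
$$\hat Pg=\Pi g+\frac1m\,(k_x^\pi,\ k_y^\pi)\,\mathsf D^{-1}\binom{(I-\Pi)g(x)}{(I-\Pi)g(y)}.$$
Therefore $F(x,y)=m\det\mathsf D\cdot\operatorname{tr}\hat B$ equals
$$F(x,y)=t_0\det\mathsf D+(1+q_{yy})S_{xx}+(1+q_{xx})S_{yy}-q_{xy}(S_{xy}+S_{yx}).$$
In particular, $F(x,x)=(1+2q_{xx})t_0+2S_{xx}$. Eliminating $S_{xx}$ and $S_{yy}$ gives
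$$\frac{1+q_{yy}}2F(x,x)+\frac{1+q_{xx}}2F(y,y)-F(x,y)=t_0\Theta+q_{xy}(S_{xy}+S_{yx}),\tag{12}$$
where $\Theta=\frac12(q_{xx}+q_{yy})+q_{xx}q_{yy}+q_{xy}^2$.

*Step 3: $F$ is large with high probability.* On $Q\times Q$, we have $q_{xx}\ge1/m$ and $|q_{xy}|\le1$, so $1/m\le\Theta\le3$. Let $F_1=\max_{Q\times Q}|F|$. The left side of (12) is at most $3F_1$ in modulus. Evaluating (12) at the zero from Step 1 gives $|t_0|\le3mF_1$. Consequently,
$$|k^\pi(x,y)(S_{xy}+S_{yx})|\le12m^2F_1\qquad\text{on }Q\times Q.$$

Apply Lemma 3 to each of the two factors, using Proposition 1 and $k^\pi(0,0)\ge1$, and add the logarithms. Their product has maximum at least $e^{-C\varepsilon M}a_1^M$. Since $m\le e^{2\tau M}$, we obtain $F_1\ge e^{-C\tau M}a_1^M$. Here $C$ depends only on $d$.

On $Q^*\times Q^*$, Proposition 1(a) now gives
$$|F|\le6e^{2\varepsilon M}(|t_0|+a_1^M)\le e^{C\tau M}F_1.$$
By Lemma 3 and Markov's inequality, with conditional probability at least $1-\delta/4$,
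$$N\operatorname{spr}\hat B\ge|\operatorname{tr}\hat B|\ge\frac{|F(x,y)|}{4m}\ge e^{-C\tau M/\delta}a_1^M.$$
Choose $\tau=\eta\delta/(2C)$. Since $a_j\le a_1^j$ and $\lambda>0$, we have $\lambda\le\log a_1$. This proves the lower bound in this case.

**Lower bound when $\nu>\tau$.** Return to $\pi=\mu$. Choose $j_0\ge1$ with $a_j<1$ for $j>j_0$, and put
$$\beta=\min(\tau,\eta),\qquad\zeta=2\beta4^{-j_0},\qquad\Delta_j=\lambda j-\kappa_j\ge0.$$
Some $j\le j_0$ has $\Delta_j=0$. Let $n\le j_0$ be the least index with $\Delta_n\le\beta4^{-n}$. Then
$$\Delta_j\ge2\Delta_n+\zeta\qquad\text{for all }j<n.\tag{13}$$

*Step 1: the dominant terms.* Expand $\operatorname{tr}(B+E)^{2n}$. By cyclicity, every word other than $B^{2n}$ contributes $\operatorname{tr}(X_{j_1}\cdots X_{j_l})$, with $j_1+\dots+j_l=2n$. There are $2n$ words of type $(2n)$ and $n$ words of type $(n,n)$.

Every other such word has some $j_i<n$, so $\sum_i\kappa_{j_i}\le2\kappa_n-\zeta$ by (13). In the two exceptional types, we replace $G^{-1}$ by $I$. The resulting error is controlled by $\|G^{-1}-I\|\lesssim e^{-\beta M}$ and $\kappa_{2n}\le2n\lambda\le2\kappa_n+\beta/2$. Thus, by (11),
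$$\operatorname{tr}\hat B^{2n}=\operatorname{tr}B^{2n}+\frac{2n}R\sum_iS_{2n}(x_i,x_i)+\frac n{R^2}\sum_{i,j}S_n(x_i,x_j)S_n(x_j,x_i)+\mathcal E,\tag{14}$$
where $|\mathcal E|\lesssim e^{(2\kappa_n-\zeta+2n\varepsilon)M}$ with high probability.

*Step 2: anti-concentration.* Condition on a radius for which Proposition 1(b) holds for this $n$, again with failure probability $\delta/4$. Define
$$H(x,y)=e^{-2\varepsilon M}a_n^{-2M}S_n(x,y)S_n(y,x).$$
This kernel is symmetric and bounded by one. It integrates to zero in $x$, because $S_n(\cdot,y)\perp\mathcal P_M$ while $S_n(y,\cdot)\in\mathcal P_M$.

Proposition 1 and Lemma 3 bound the average of $\log(1/|H|)$ on $Q\times Q$ by $C\varepsilon M$. Jensen's inequality then gives $\|H\|_{L^2(\mu\otimes\mu)}\ge c\,e^{-C\varepsilon M}$. Since $H$ has rank at most $N^2$, its operator norm satisfies $b\ge e^{-C\varepsilon M}$ for large $M$, with a larger $C=C(d)$.

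The terms of (14) other than $\mathcal E$ have the form
$$\frac{n\,e^{2(\kappa_n+\varepsilon)M}}R\Big[\sum_i\varphi(x_i)+\sum_{i\ne j}H(x_i,x_j)\Big]$$
for a deterministic function $\varphi$. Choose $\varepsilon$ so small that $(6C+2j_0)\varepsilon<\zeta/2$. Lemma 4 then applies with $t=e^{-\zeta M/2}$, and $\mathcal E$ is negligible at this scale. With high probability,
$$N(\operatorname{spr}\hat B)^{2n}\ge|\operatorname{tr}\hat B^{2n}|\ge\tfrac12e^{(2\kappa_n-\zeta/2)M}.$$
Finally, $(2\kappa_n-\zeta/2)/(2n)\ge\lambda-3\beta/8$ and $\beta\le\eta$. In both cases the total failure probability is at most $\delta/2+o(1)$. ∎

### F. Proof of Theorems 2 and 3

We use the factorization idea found in [9]: the update enlarges the domain of holomorphy, and projection is accurate on the smaller domain. We work in the original coordinates.

For $\rho<1$ close to one, define
$$\|z\|_*=\sup_{n\ge0}\rho^{-2n}\|A^nz\|,\qquad\Gamma_*=\sup_{n\ge0}\rho^{-2n}a_n.$$
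Then $\|z\|\le\|z\|_*\le\Gamma_*\|z\|$ and $\|Az\|_*\le\rho^2\|z\|_*$. As $\rho\uparrow1$, we have $\Gamma_*\to\max(1,\Gamma)$. If $\Gamma<1$, then $\Gamma_*=1$ once $\rho^2\ge\Gamma$. We can therefore fix $\rho$ so that (5) implies $R\ge\Gamma_*^{2M}$.

Let $\Omega(s)=\{\|z\|_*<s\}$. For holomorphic $g$, let $|g|_s$ be its Lipschitz constant on $\Omega(s)$ in this norm.

*Step 1: the projection.* Fix $s>0$. We claim that for each sufficiently small $\sigma$, with high probability,
$$|(I-\hat P)g|_s\le\rho^{M/4}|g|_{s/\rho}\qquad\text{for all }g.\tag{15}$$
Subtract $g(0)$, so that $|g|\le(s/\rho)|g|_{s/\rho}$ on $\Omega(s/\rho)$. Rescale by $\sigma$, and put $r=s/(\sigma\sqrt\rho)$ and $r'=s/(\sigma\rho)$. Apply Lemma 2, and apply Lemma 1(b) with $L=r'/\Gamma_*$. This gives
$$\sup_{\Omega(r)}|(I-\hat P)g|\lesssim\Big[\Big(\frac{r+b}{r'}\Big)^M+\Big(\frac{2r+1}{2r'-2\Gamma_*}\Big)^M\Big]\sup_{\Omega(r')}|g|.$$
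Both ratios tend to $\sqrt\rho$ as $\sigma\to0$. Cauchy's estimate now proves (15).

*Step 2: the update.* We show that, for small $s$ and $w_0/s$,
$$|\mathcal TJ-\mathcal TJ'|_{s/\rho}\le\rho\,|J-J'|_s.\tag{16}$$
For policy evaluation, this holds because $f+w$ is $\rho$-Lipschitz on $\Omega(s/\rho)$ and maps it into $\Omega(s)$.

For control, we perturb the linear quadratic regulator, in the spirit of [21]. Scale states, controls and noise by $s$, and costs by $s^2$. Consider $J$ with $|J-V|_1\le\varepsilon_0$, normalized so that $J(0)=0$. Fix $\varepsilon_1>0$ so small that the linearized dynamics map
$$\mathcal D=\{(z,u):\|z\|_*<1/\rho+\varepsilon_1,\ |u-\Lambda z|<2\varepsilon_1\}$$
into $\Omega((1+\rho)/2)$. For small $s$ and $w_0/s$, the true noisy dynamics map $\mathcal D$ into $\Omega(1)$.

Put $\chi=\varepsilon_0+s+w_0/s$. By the Riccati equation, there is a fixed matrix $H\succ0$ such that, uniformly on $\mathcal D$,
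$$c(z,u)+\mathbb EJ(h(z,u)+w)=V(z)+(u-\Lambda z)^\top H(u-\Lambda z)+O(\chi).$$
By Cauchy's estimate, the remainder is $O(\chi)$ in $C^2$ on $\{\|z\|_*\le1/\rho,\ |u-\Lambda z|\le\varepsilon_1\}$.

For small $\chi$, the contraction mapping theorem gives a unique critical point $u_J(z)$ in this set. It is holomorphic in $z$, holomorphic and Lipschitz in $J$, and within $O(\chi)$ of $\Lambda z$ in $C^1$. For real data, it is real and is the interior minimizer, by strict convexity. Substituting it extends $\mathcal TJ$ holomorphically to $\Omega(1/\rho)$, with $u_0=\varepsilon_1s$.

By the envelope identity, the derivative of $\mathcal T$ at $J$ in the direction $g$ is
$$z\longmapsto\mathbb E\,g\big(h(z,u_J(z))+w\big).$$
The inner map has derivative $A+O(\chi)$, so it is $\rho$-Lipschitz. Integrating along the segment from $J$ to $J'$ proves (16) on the ball of radius $\varepsilon_0$ about $V$.

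For $J=V$, the same estimates give $|\mathcal TV-V|_{1/\rho}=O(s+w_0/s)$. Fix $\varepsilon_0$. Then take $s$ and $w_0/s$ so small that this quantity is at most $(1-\rho)\varepsilon_0/2$ and $|J_T-V|_1\le\varepsilon_0/2$. All exact iterates then stay in the ball of radius $\varepsilon_0/2$.

*Step 3: the sweep.* Return to the original scale. In both problems, (16) bounds $|J_t|_{s/\rho}$ by a constant $C$ independent of $t$ and $T$. Let $e_t=|\hat J_t-J_t|_s$, so that $e_T=0$. By (15) and (16),
$$e_t\le\rho\,e_{t+1}+\rho^{M/4}(C+\rho\,e_{t+1}).$$
For large $M$, induction gives $e_t\le C'\rho^{M/4}$ at every step. In the control problem, the same induction keeps $\hat J_t$ in the ball where (16) applies.

This proves (6) with $\mathcal X=\Omega(s)\cap\mathbb R^d$ and $\theta=\rho^{1/5}$. The feedback bound follows because $u_J$ is Lipschitz in $J$. ∎
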